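# Tango for Online AutoML with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online choice among $K$ black-box regression learners for a contextual bandit, when only $b$ learners may be live and an evicted learner loses its state. We assume that one learner has square-loss regret at most a known $D$ against the true mean reward. Contexts may react to past actions, but the environment cannot see the live set. For $2\le b<K$ and $D\ge4\ln T+2$, the best regret that can be guaranteed with probability $1-\delta\ge 3/4$ is

$$\sqrt T\cdot\min\big\{\delta^{-1/(2b-2)},\;T^{1/(4b-2)}\big\},$$

up to factors polynomial in $K$, $D$, $\log(T/\delta)$ and the number of actions. A champion–challenger algorithm, Tango, attains this rate. Two live models are therefore necessary and sufficient for the $\sqrt T$ rate at constant confidence. At confidence $1-1/T$, with polylogarithmic problem parameters, the number needed grows as $\log T/\log\log T$. With full feedback, $O(\log\log T)$ suffice.

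## 1 Introduction

**Motivation.** Wu et al. (2021) formulated online AutoML as a scheduling problem. A few models are live at a time, and a model that is replaced must later learn from scratch. Their ChaCha algorithm keeps a champion and rotates challengers through the remaining slots. Its analysis assumes i.i.d. examples with full labels, and they leave bandit feedback as future work. The personalization services that motivate their setting do have bandit feedback, which brings three difficulties.

1. A challenger sees only the actions that were played. Evidence against the champion may require exploration, which costs regret.
2. Evidence cannot be saved for later. An exploratory action helps only the learners that are live at that moment.
3. Future contexts may depend on past actions. The champion's errors can be spread over the whole stream or concentrated in a short episode.

The third difficulty creates a scheduling conflict. Small persistent errors are found only by long challenger runs. A long run holds a slot, and a short episode of large errors may pass in the meantime.

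How many live models does it take to recover the $\sqrt T$ regret of the right configuration?

### 1.1 What we do

Section 2 combines the live-model budget with the realizable contextual bandit setting of Foster and Rakhlin (2020). There are $A$ actions, the candidate set is fixed, and one candidate has regression regret at most a known $D$.

Section 3 presents Tango. The champion alone determines the actions. Challengers receive leases of many lengths through a lottery that the environment cannot observe.

Section 4 gives upper and lower bounds that match in their dependence on $T$ and $\delta$, up to logarithms, for every $2\le b<K$. The table omits factors polynomial in $A$, $D$, $K$ and $\log(T/\delta)$.

| Live models | Regret with probability $1-\delta$ | At $\delta=1/T$ |
|---|---|---|
| $1$ | at least $T^{2/3}$ | at least $T^{2/3}$ |
| $2$ | $\min\{\sqrt{T/\delta},\ T^{2/3}\}$ | $T^{2/3}$ |
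| $3$ | $\min\{\sqrt T\,\delta^{-1/4},\ T^{3/5}\}$ | $T^{3/5}$ |
| $b\ge 2$ | $\min\{\sqrt T\,\delta^{-1/(2b-2)},\ T^{b/(2b-1)}\}$ | $T^{b/(2b-1)}$ |

Constant computational overhead is thus enough for the $\sqrt T$ rate, and additional live models buy confidence. The lower bound applies to all algorithms in the setting, even when $K=b+1$. We also show that at high confidence, bandit feedback requires exponentially more live models than full feedback.

### 1.2 Related work

ChaCha (Wu et al., 2021) is the source of the budget model and of the champion–challenger design. We take the action rule, inverse gap weighting, from Abe and Long (1999) and Foster and Rakhlin (2020). If all $K$ learners are live, aggregating them and applying this rule gives the $\sqrt T$ rate.

Bandit model selection methods (Agarwal et al., 2017; Pacchiano et al., 2022) retain the state of every candidate still in contention. The closest work with a training budget is that of Latypov et al. (2025), who obtain optimal rates when only a few learners are updated per round. Their data are i.i.d., and their idle learners keep what they have learned. Prediction with limited advice (Seldin et al., 2014) concerns experts that need no training.

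Peng and Rubinstein (2023) obtain $\sqrt T$ regret with a polylogarithmic pool of such experts, under full feedback and an oblivious adversary. Brukhim et al. (2026) study bandits with bounded memory. We borrow from Peng and Rubinstein the idea of counting the blocks in which the best expert would have stayed for good had it been sampled. Our full-feedback comparison adapts their bootstrapping and the doubly exponential lifetimes of Lu and Hazan (2022).

Random tests at many time scales come from nonstationary bandits (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). Those methods can suspend a test and resume it, which is not allowed here. To our knowledge, neither the two-model guarantee nor the tradeoff between live models, confidence and regret was known.

## 2 Learning Setting

There are $A\ge2$ actions, $K\ge2$ configurations and a known horizon $T\ge4$. Each configuration has a deterministic online regression learner. Given its past examples $(x,a,r)$ and a new context, it predicts a reward in $[0,1]$ for every action. A *run* is a copy of a learner that starts with no data and stays live for an interval of rounds.

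Round $t$ proceeds as follows.

1. The algorithm may end runs and start new ones, keeping at most $b$ live.
2. The environment chooses a context $x_t$, and the algorithm sees the predictions of the live runs.
3. The algorithm plays $a_t$ and sees a reward $r_t\in[0,1]$ with conditional mean $f^*(x_t,a_t)$.
4. Every live run receives $(x_t,a_t,r_t)$.

Learners are accessible only through runs, and examples cannot be replayed. The environment may randomize and may use all past contexts, actions and rewards. It does not see the live set or the algorithm's random choices.

**Assumption 1 (Realizability).** For a known $D\ge1$ and an unknown configuration $c^*$, the predictions $g_u$ of the learner of $c^*$ satisfy

$$\sum_u\Big[(g_u(a_u)-r_u)^2-(f^*(x_u,a_u)-r_u)^2\Big]\le D$$

on every sequence of at most $T$ examples.

For example, if $f^*$ is a linear function of bounded norm in $d$ bounded features supplied by $c^*$, standard online regression gives $D=O(d\log T)$. Nothing is assumed about the other learners.

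An *instance* consists of an environment and $K$ learners satisfying Assumption 1. The regret is

$$R(T)=\sum_{t=1}^T\Big[\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big].$$

The notation $\tilde O$ hides a fixed polynomial in $\log(KT/\delta)$.

## 3 Method

Tango works in *phases*, each with one champion. A phase ends when a challenger is promoted. Until then, challengers have no effect on the actions, so the environment cannot time its contexts to their schedule.

### 3.1 Acting and promoting

**Actions.** Let $g_t$ be the champion's predictions, and let $\hat a_t$ maximize $g_t$. For a parameter $\gamma>0$, Tango samples from

$$\pi_t(a)=\frac1{A+\gamma\,(g_t(\hat a_t)-g_t(a))}\quad(a\ne\hat a_t),\tag{1}$$

with the remaining probability on $\hat a_t$.

**Promotions.** A challenger's *lead* is the champion's total square loss minus its own, on the examples received since the challenger started. The challenger is promoted when its lead exceeds a threshold $\tau$. The old champion is then discarded permanently, so there are at most $K$ phases.

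### 3.2 Live challenger scheduling

A schedule consists of a probability $p$ and integer lengths $L_0>L_1>\dots>L_\Lambda$. We require that $L_0\ge T$ and that each length divides the previous one. From the start of each phase, time is divided into consecutive *blocks* of length $L_j$ at each level $j$.

When a block of level $j\ge1$ begins, it makes an independent draw. With probability $p$ it draws a *ticket* bearing a uniformly random configuration. Otherwise it draws nothing.

A block is *open* if fewer than $b-1$ of the longer blocks containing it hold tickets, and *closed* otherwise. An open block with a ticket runs that configuration for the length of the block, unless the configuration is the champion or has been discarded. At most $b-1$ challengers are therefore live.

**Algorithm 1: Tango**

1. Choose any configuration as champion.
2. Begin a phase: end all runs, start a fresh run of the champion, and reset the blocks.
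3. In each round of the phase:
   - End the runs whose blocks have expired.
   - Make the draws for the blocks that begin now, longest first, and start their runs as described above.
   - Play $a_t\sim\pi_t$, and update all live runs and leads.
   - If some lead exceeds $\tau$, discard the champion, promote the first such challenger, and go to step 2.

We use two schedules.

- The **lottery** has $\Lambda=\lceil\log_2T\rceil$, $L_j=2^{\Lambda-j}$ and $p=\Lambda^{-1}\big(\delta/(32K\Lambda^2)\big)^{1/(b-1)}$. All time scales share the slots, and tickets are rare.
- The **ladder** has $\Lambda=\min\{b-1,\lceil\log_2(KT)\rceil\}$, $p=1$ and $L_j=m^{\Lambda-j}\lceil T/m^\Lambda\rceil$, where $m=\lceil(KT)^{1/(2\Lambda+1)}\rceil$. Each scale has its own slot.

Put $m=2$ for the lottery. The remaining parameters are

$$\lambda=8\ln\frac{4(\Lambda+1)T}{\delta},\qquad \tau=D+2\lambda,\qquad\theta=4D+6\lambda,$$

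$$B=\frac{4K}{p}\ln\frac{4\Lambda}{\delta}+K,\qquad\gamma=\sqrt{\frac{AT}{\theta\Lambda mB}}.$$

## 4 Theory

Define the champion's error in round $t$ by

$$e_t=\sum_a\pi_t(a)\,(g_t(a)-f^*(x_t,a))^2,$$

and write $e(I)=\sum_{t\in I}e_t$. A block is *completed* if all its rounds are played and none ends in a promotion. A block $I$ is *heavy* if $e(I)>\theta$. A block that has begun is *good* if it is completed and not heavy, and *bad* otherwise. Level-0 blocks count as bad.

**Lemma 1.** Under Assumption 1, with probability at least $1-\delta/4$ both of the following hold.

**Claim 1.** If $c^*$ becomes champion, it is never replaced, and its total error in that phase is at most $\theta$.

**Claim 2.** In every completed heavy block, a run of $c^*$ started with the block and given its examples would reach a lead above $\tau$.

**Proposition 1.** Suppose Assumption 1 holds and Tango uses either the lottery or any schedule with $\Lambda\le b-1$. With probability at least $1-3\delta/4$, the claims of Lemma 1 hold, and the phases whose champion is not $c^*$ together contain at most $B$ bad blocks at each level.

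**Proof intuition of Proposition 1.** An open heavy block would end the search if it drew $c^*$, so only about $K/p$ such blocks can pass. Within a phase, the environment places heavy blocks without knowing which blocks are closed. Closed blocks are rare, so most heavy blocks are open.

**Theorem 1.** Let $b\ge2$ and $0<\delta<1$. Under Assumption 1, Tango with the better of the two schedules satisfies, with probability at least $1-\delta$,

$$R(T)=\tilde O\Big(\sqrt{ADKT}\cdot\min\big\{(K/\delta)^{1/(2b-2)},\ (KT)^{1/(4b-2)}\big\}\Big).$$

**Proof intuition of Theorem 1.** Apart from a few blocks of the shortest length, the search is covered by good blocks with bad parents. Proposition 1 bounds their number, and each has error at most $\theta$. Rule (1) converts error into regret.

**Theorem 2.** There are absolute constants $\kappa>0$ and $T_0$ with the following property. Let $T\ge T_0$, $K>b$, $D\ge4\ln T+2$ and $0<\delta\le1/4$. For every algorithm with $b$ live models and each applicable value of $\rho$ below, some instance has $\Pr(R(T)\ge\rho)>\delta$.

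- **(a)** For every $b$: $\ \rho=\kappa\min\{T,\sqrt{ADKT/b}\}$.
- **(b)** For $b\ge2$: $\ \rho=\kappa\sqrt{T/b}\cdot\min\{\delta^{-1/(2b-2)},\,T^{1/(4b-2)}\}$.
- **(c)** For $b=1$: $\ \rho=\kappa T^{2/3}$.

**Proof intuition of Theorem 2.** Part (b) uses two devices.

The first forces two long runs to overlap. The learners disagree on a few random contexts, so an algorithm that follows a single trained learner reveals which one it follows. The environment can then present opportunities that only $c^*$ understands, at times when no trained run of $c^*$ is live.

The second prevents quick tests. Each exploratory action is followed by many contexts with higher stakes. A test at one level then lasts long enough to contain a costly episode at the next level, which needs its own test and its own slot.

An algorithm with small failure probability must perform all these tests in a single execution. That takes $b+1$ slots.

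The second device depends on bandit feedback, as the next result shows.

**Proposition 2.** Suppose Assumption 1 holds, the rewards of all actions are revealed, and the algorithm chooses which action's example the live runs receive. Then $b=\lceil\log_2\log_2(2T)\rceil+1$ live models give $R(T)=\tilde O(K\sqrt{ADT})$ with probability at least $1-\delta$.

**Corollary 1.** Let $A$, $K$ and $D$ be polylogarithmic in $T$, with $K\ge\log_2T$ and $D\ge4\ln T+2$. Let $1/T\le\delta\le1/4$. Under bandit feedback, regret $\sqrt T\operatorname{polylog}T$ can be guaranteed with probability $1-\delta$ if and only if

$$b\ge2\quad\text{and}\quad b=\Omega\Big(\frac{\log(1/\delta)}{\log\log T}\Big).$$

Under full feedback, $b=O(\log\log T)$ suffices throughout this range of $\delta$.

**Remark 1 (Scope of the bounds).** For $b=\Theta(\log(K/\delta))$ with $b<K$, Theorem 1 gives $\tilde O(\sqrt{ADKT})$. By Theorem 2(a), this is optimal up to logarithms in all four parameters whenever it is below $T$. For smaller $b$ we claim tightness only in $T$ and $\delta$. Parts (b) and (c) use reactive contexts and specially constructed learners. They do not exclude better rates for i.i.d. contexts, or for methods that inspect a learner's internals.

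## 5 Conclusion

Under realizability with a known regression bound, online AutoML with bandit feedback attains the $\sqrt T$ rate with one champion and one challenger at any fixed confidence. With $b$ live models, higher confidence costs a factor $\delta^{-1/(2b-2)}$, until the regret reaches $T^{b/(2b-1)}$. No black-box scheduler avoids this cost.

The results are theoretical, and we have not evaluated Tango empirically. It remains open to treat candidate sets in which every learner is misspecified, and candidate sets that grow through a configuration oracle.

## Appendix A. Proof details for the upper bounds

We use Ville's inequality throughout: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

### Proof of Lemma 1

Consider any sequence of predictions $h_t\in[0,1]^A$, each determined before $a_t$ is drawn. Put

$$Z_t=(h_t(a_t)-r_t)^2-(f^*(x_t,a_t)-r_t)^2,\qquad v_t=\sum_a\pi_t(a)(h_t(a)-f^*(x_t,a))^2.$$

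Given the past and $x_t$, we have $|Z_t|\le1$, $\mathbb EZ_t=v_t$ and $\mathbb EZ_t^2\le4v_t$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E\exp(-Z_t/8)\le1-v_t/16\le \exp(-v_t/16).$$

Apply Ville's inequality from each starting round. Except with probability $Te^{-\lambda/8}$,

$$\sum_{t\in I}Z_t\ge\tfrac12\sum_{t\in I}v_t-\lambda\quad\text{for every interval }I.\tag{2}$$

Use (2) for the champion's sequence and for the challenger sequence of each level. When a level has no challenger, set its $h_t=f^*(x_t,\cdot)$. These $\Lambda+1$ statements hold together with probability at least $1-\delta/4$.

*Claim 1.* Suppose $c^*$ is champion from round $u$, and a challenger runs on $[u',w]$. The champion's sum of $Z_t$ is at most $D$ on $[u,w]$ by Assumption 1, and at least $-\lambda$ on $[u,u'-1]$ by (2). Its sum on $[u',w]$ is thus at most $D+\lambda$. The challenger's sum there is at least $-\lambda$, so its lead is at most $\tau$. Also, (2) bounds the champion's total error by $2(D+\lambda)\le\theta$.

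*Claim 2.* On a heavy block, the champion's sum exceeds $\theta/2-\lambda=\tau+D$. A run of $c^*$ started with the block has sum at most $D$. ∎

### Proof of Proposition 1

Generate the environment's choices and the action samples from independent random seeds, one for each round. These seeds are independent of the block draws.

**Open blocks.** Fix a level. List its blocks chronologically, across phases, until $c^*$ first becomes champion. Call a block a *miss* if it is open and completed, and a run of $c^*$ on its examples would reach a lead above $\tau$. Call it a *win* if it runs $c^*$ and that run is promoted. No block is both.

Condition on the history before a block's draw, including the draws of the longer blocks containing it. Let $\omega$ denote all remaining randomness other than this draw. Suppose that, for a given $\omega$, some value of the draw produces a miss. Change the draw to a ticket for $c^*$.

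The block is still open. The configuration $c^*$ has never been champion, so it is run. Longer blocks are unaffected, and the set of open shorter blocks inside this one can only shrink. The examples stay the same until a promotion occurs. On those examples no other challenger passes the threshold during the block, while $c^*$ does. The block therefore becomes a win.

With $q=p/K$, this proves the conditional inequality

$$\Pr(\text{win})\ge q\Pr(\text{miss}).$$

Hence $(1+q)^{\#\text{misses}}\,\mathbf 1\{\text{no win so far}\}$ is a supermartingale. Use Ville's inequality, the bound $\ln(1+q)\ge q/2$, and a union bound over levels. Except with probability $\delta/4$, each level has at most

$$n_0=\frac{2K}{p}\ln\frac{4\Lambda}{\delta}$$

misses. By Claim 2, every open completed heavy block in the list is a miss.

**Closed blocks.** If $\Lambda\le b-1$, no block is closed. In the lottery, a fixed block is closed with probability at most

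$$\beta=(\Lambda p)^{b-1}=\delta/(32K\Lambda^2).$$

Condition on the history at the start of a phase. Consider the continuation, with the same seeds, in which this champion is never replaced. It is independent of the phase's draws, and it agrees with the actual execution until the phase ends.

Fix a level and list the heavy blocks of this continuation in order. By Markov's inequality, at least $2^i/4$ of the first $2^i$ entries are closed with probability at most $4\beta$. (If the list is shorter, take all of it.) Take a union bound over $0\le i\le\Lambda$, the $\Lambda$ levels and at most $K$ phases. The total probability is at most $8K\Lambda^2\beta=\delta/4$.

Outside this event, fewer than half of the first $n$ entries are closed, for every $n\ge1$. To see this, choose $2^i\in[n,2n)$. The completed heavy blocks of the actual phase form a prefix of the list, so at least half of them are open.

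Each level thus has at most $2n_0$ completed heavy blocks before $c^*$ becomes champion. It also has at most one uncompleted block per phase, for a total of at most $2n_0+K=B$ bad blocks. By Claim 1, no phase follows that of $c^*$. Level 0 has at most $K\le B$ blocks. ∎

### Proof of Theorem 1

We first recall the inverse gap weighting inequality of Foster and Rakhlin (2020), with the constants used here. Fix a round and drop its index. Write $f=f^*(x,\cdot)$, let $a^*$ maximize $f$, and put $\Delta(a)=g(\hat a)-g(a)$. The conditional expected regret equals

$$\sum_a\pi(a)\Delta(a)+\sum_a\pi(a)(g(a)-f(a))+(f(a^*)-g(a^*))-\Delta(a^*).$$

The first term is at most $(A-1)/\gamma$. By the AM–GM inequality, the second is at most $1/(2\gamma)+\gamma e_t/2$, and the third is at most $1/(2\gamma\pi(a^*))+\gamma e_t/2$. Since $1/\pi(a^*)\le A+\gamma\Delta(a^*)$, the conditional expected regret is at most

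$$2A/\gamma+\gamma e_t.\tag{3}$$

Work on the event of Proposition 1, and consider a round whose champion is not $c^*$. Either it lies in a bad block of level $\Lambda$, or it lies in a good block whose parent is bad.

There are at most $BL_\Lambda$ rounds of the first kind, each with regret at most $1$. There are at most $\Lambda mB$ good blocks with bad parents, each with error at most $\theta$. The phase of $c^*$, if there is one, adds error at most $\theta$.

By (3) and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\begin{aligned}R(T)&\le\frac{2AT}\gamma+\gamma\theta(\Lambda mB+1)+BL_\Lambda+\sqrt{2T\ln(4/\delta)}\\&\le4\sqrt{AT\theta\Lambda mB}+BL_\Lambda+\sqrt{2T\ln(4/\delta)}.\end{aligned}$$

Since $R(T)\le T$, an additive term $B$ may be replaced by $\min\{B,T\}\le\sqrt{BT}$.

For the lottery, $m=2$, $L_\Lambda=1$ and $B=\tilde O(K(K/\delta)^{1/(b-1)})$. This gives the first term of the minimum.

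For the ladder, $B=\tilde O(K)$ and $m^{\Lambda+1/2}\ge\sqrt{KT}$, so

$$BL_\Lambda\le B+\tilde O(KT/m^\Lambda)\le B+\tilde O(\sqrt{KTm}).$$

Moreover, $m\le2(KT)^{1/(2b-1)}$. This is immediate when $\Lambda=b-1$, and otherwise $m=2$. The second term of the minimum follows. ∎

### Proof of Proposition 2

Play $\hat a_t$. Train the runs, and compute the leads, on the reward of a uniformly random action. Lemma 1 and Proposition 1 hold as before, with $\pi_t$ uniform in the definition of $e_t$.

The regret in a round is at most $2\max_a|g_t(a)-f^*(x_t,a)|\le2\sqrt{Ae_t}$. By Cauchy–Schwarz, a good block of level $j$ costs at most $2\sqrt{A\theta L_j}$.

Take $p=1$, $L_0=2^{\lceil\log_2T\rceil}$ and $L_j=\max\{1,L_02^{2-2^{j+1}}\}$. Let $\Lambda$ be the first index with $L_\Lambda=1$. Then $\Lambda\le b-1$, and $L_{j-1}^2/L_j\le4L_0$ for $1\le j\le\Lambda$.

The good blocks of level $j$ with bad parents cost at most

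$$B\,\frac{L_{j-1}}{L_j}\cdot2\sqrt{A\theta L_j}\le4B\sqrt{A\theta L_0}.$$

Bad blocks of the last level cost at most $B$, and the phase of $c^*$ costs at most $2\sqrt{A\theta T}$. Summing over levels and using $B=\tilde O(K)$ proves the bound. ∎

## Appendix B. Proof details for the lower bounds

All rewards in this appendix are Bernoulli, and $T$ exceeds a sufficiently large absolute constant.

We will describe learners with small estimation error. To make such a learner satisfy Assumption 1 on every sequence, add a *guard*: once its square-loss regret against $f^*$ exceeds $D-1$, it predicts $f^*$ from then on. One example adds at most $1$ to the regret, so the guarded learner has regret at most $D$.

**Lemma 2.** Let $D\ge4\ln T+2$, and execute an algorithm with the unguarded learner. Suppose that with probability at least $1-\eta$, a run of this learner started at any round would have $\sum_t\Delta_t^2\le D/4$, where $\Delta_t$ is its prediction error at the played action. Then adding the guard changes the execution with probability at most $\eta+1/T$.

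*Proof.* The excess loss is $Z_t=\Delta_t^2+2\Delta_t(f^*(x_t,a_t)-r_t)$. By Hoeffding's lemma, $\exp\big(\sum(Z_t-\frac32\Delta_t^2)\big)$ is a supermartingale. Apply Ville's inequality at level $T^2$ from each starting round. Except with probability $\eta+1/T$, every run has regret at most $3D/8+2\ln T\le D-1$ at all times. ∎

### Proof of Theorem 2(a)

Set

$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{ADK}{512\,bT}}\Big\},\qquad n=\Big\lfloor\frac D{4\epsilon^2}\Big\rfloor\ge\frac{64\,bT}{AK}.$$

Each context names an independent uniformly random action. That action has mean $1/2+\epsilon$, and all others have mean $1/2$. Call a round a *hit* if the named action is played.

All learners predict $1/2$, except that a run of $c^*$ predicts $f^*$ after receiving $n$ hits. Its estimation error is at most $n\epsilon^2\le D/4$.

Consider the execution in which every learner predicts $1/2$ forever. The number of hits is $\mathrm{Binomial}(T,1/A)$. By the inequalities of Markov and Hoeffding, it is at most $\min\{8T/A,3T/4\}$ with probability at least $7/8-e^{-T/8}$.

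On that event, $R(T)\ge\epsilon T/4$. Each hit reaches at most $b$ runs, so at most $8bT/(An)\le K/8$ configurations have a run that receives $n$ hits.

By averaging, there is a configuration $c^*$ such that, with probability at least $3/4$, the event holds and no run of $c^*$ receives $n$ hits. The execution then agrees with the one for that choice of $c^*$. Lemma 2 reduces the probability by at most $1/T$. ∎

### The construction for Theorem 2(b) and (c)

Fix integers $b\ge2$ and $m\ge16$ with $(b+1)m^{2b-1}\le T$. In particular, $b\le\ln T$. Let $N$ be the largest multiple of $m^{b-1}$ that is at most $T/(b+1)$. Then $N\ge m^{2b-1}$ and $N\ge T/(2b+2)$.

For $1\le j\le b$, put

$$\rho=\frac{\sqrt{mN}}{256},\qquad W_j=\frac N{m^{j-1}},\qquad\epsilon_j=\frac{32\rho}{W_j}=\frac{\sqrt{mN}}{8W_j},\qquad n_j=\Big\lceil\frac{2W_j^2}{mN}\Big\rceil.$$

The inequality $N\ge m^{2b-1}$ gives $W_j\ge\sqrt{mN}$, so $\epsilon_j\le1/8$. Put $\epsilon_0=\epsilon_1$ and $F=W_2=N/m$, and note that $F\epsilon_1^2=1/64$.

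**Contexts.** One action is *risky*. All other actions are *safe* and have mean $1/2$. A context has a type $j\in\{0,\dots,b\}$ and may carry a fresh uniform sign $\xi\in\{-1,1\}$. The mean of the risky action is

$$\tfrac12-\epsilon_j\ \text{ without a sign},\qquad\tfrac12-\epsilon_j+2\epsilon_j\xi\ \text{ with a sign}.$$

Write $\sigma_t=1$ for a risky play and $\sigma_t=-1$ for a safe play. Without a sign, a risky play costs $\epsilon_j$. With a sign, a play with $\sigma_t\ne\xi_t$ costs at least $\epsilon_j$.

**The stream.** The environment performs $N$ steps. Each step serves a type-0 context, then a type-1 context, and then calls $\mathrm{Serve}(2)$.

The procedure $\mathrm{Serve}(j)$ serves one type-$j$ context. If $j<b$ and the play is risky, it then calls $\mathrm{Serve}(j+1)$ exactly $m^{j-1}$ times.

The stream is cut off after $T$ rounds. If it ends earlier, it is padded with contexts on which all means and predictions equal $1/2$.

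Divide the steps into $m$ consecutive *frames* of $F$ steps each. For $j\ge2$, divide the type-$j$ contexts into consecutive *windows* of $W_j$ contexts each. The $i$-th type-2 window lies within frame $i$. Each context records its type and step number, and these may be shown to the algorithm.

**The base world.** Only type-0 contexts carry signs. Call configurations $1,\dots,b+1$ *special*. A type-0 context also contains a sign $\xi^c$ for each special $c$. With probability $1/m$, independently, the context is a *fingerprint*, and the signs $\xi^c$ are uniform and independent of each other and of $\xi$. Otherwise they all equal $\xi$.

By default, a learner predicts $1/2$ for safe actions and $1/2-\epsilon_j$ for the risky action on type $j$. A live run is *mature* in frame $i\ge3$ if it started no later than the first round of frame $i-2$. On type 0, a mature run of a special $c$ instead predicts $1/2-\epsilon_0+2\epsilon_0\xi^c$ for the risky action. We take $c^*=1$.

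**The planted worlds.** Each planted world has a special configuration $c^*$, a type $j\ge1$, and a rule that *designates* some type-$j$ contexts using the past. Designated contexts carry fresh signs. A live run of $c^*$ predicts $f^*$ on a designated context if the run is *ripe*. All other predictions are as in the base world. There are two families of planted worlds.

- **Window worlds.** There is one for each special $c^*$, each $2\le j\le b$ and each $1\le i\le m^{j-1}$. It designates the $i$-th window of type $j$. A run is ripe once it has received $n_j$ risky examples from that window.
- **Frame worlds.** There is one for each $c^*\in\{1,2\}$, with $j=1$. Say that a special $c$ is *certified* in a frame if the sum of $\sigma_t\xi^c_t$ over the frame's fingerprints is at least $F/(4m)$. The type-1 contexts of frame $i+1$ are designated if some $c\ne c^*$ is certified in frame $i$. A run is ripe when it is mature.

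These environments use only past contexts and actions, as Section 2 requires.

**Validity.** A run is immature during at most three frames. Its estimation error from immaturity on types 0 and 1 is therefore at most $6F\cdot4\epsilon_1^2=3/8$.

Except with probability $e^{-F/3}\le1/T$, the stream has at most $2F$ fingerprints. They contribute at most $2F\cdot16\epsilon_1^2=1/2$. A designated window contributes at most $4n_j\epsilon_j^2\le3/16$ to a run of $c^*$.

The total for $c^*$ is below $D/4$. By Lemma 2, guarding $c^*$ turns each world into an instance and changes its execution with probability at most $2/T$.

Suppose now that an algorithm has $\Pr(R(T)\ge\rho)\le\delta$ on every instance. Then in each unguarded world,

$$\Pr(R(T)\ge\rho)\le\delta+2/T.\tag{4}$$

Write $\Pr_0$ for probability in the unguarded base world. If $R(T)<\rho$ there, then for each $j\ge2$ fewer than $W_j/32$ plays on type $j$ are risky. Each type then occurs at most $N$ times, so all $N$ steps finish within $T$ rounds.

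### Two lemmas about the base world

Designation and ripeness can be evaluated on an execution of the base world. Say that such an execution *overlooks* a planted world of type $j$ if that world's rule designates at least $W_j/4$ contexts, and no live run of its $c^*$ is ripe at any designated context.

**Lemma 3.** Under (4), each planted world is overlooked with $\Pr_0$-probability at most $\delta+3/T$.

*Proof.* Define the *muted* world to be the planted world, except that $c^*$ always makes the default prediction on designated contexts.

In the muted world, the action at a designated context is independent of that context's sign. Averaged over the sign, the risky reward has mean $1/2-\epsilon_j$. No later prediction or choice of context uses the sign. Hence, with the planted signs erased, the execution has the same law as in the base world.

In the muted world, the events $\sigma_t\ne\xi_t$ at successive designated contexts are independent fair coin flips. Extend this sequence with extra flips if necessary. By Hoeffding's inequality, at least $W_j/16$ of the first $\lceil W_j/4\rceil$ flips are errors, except with probability $e^{-W_j/32}\le1/T$. So, outside this event, overlooking implies $R(T)\ge\epsilon_jW_j/16\ge\rho$.

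Run the muted and planted worlds with the same randomness. They agree until a ripe run of $c^*$ meets a designated context. On the event of overlooking they therefore agree throughout. Now apply (4). ∎

Let $\mathcal O$ be the event that two distinct runs are both live throughout some frame.

**Lemma 4.** There is an event $\mathcal G$ with $\Pr_0(\mathcal G)\ge1-1/T$ on which the following holds. If $R(T)<\rho$ and $\mathcal O$ fails, then one of the two frame worlds is overlooked.

*Proof.* Let $\phi_t$ indicate a fingerprint. For each frame and each special $c$, consider three sums over the frame's type-0 rounds:

1. the sum of $\phi_t-1/m$ over all of them;
2. the sum of $\phi_t\sigma_t\xi_t^c$ over rounds at which $c$ has no mature run;
3. the sum of $(\phi_t-1/m)\sigma_t\xi_t^c$ over rounds at which no other special configuration has a mature run.

Each is a sum of martingale differences. In the second sum, on a fingerprint the sign $\xi^c_t$ is independent of everything the algorithm sees. In the third, the algorithm sees at most $\xi_t^c$, which is uniform whether or not $\phi_t=1$. Thus $\phi_t$ is independent of $(\sigma_t,\xi^c_t)$.

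We use Freedman's (1975) inequality. If martingale differences are bounded by $1$ in absolute value and have total conditional variance at most $v$, their sum has absolute value at least $u$ with probability at most $2\exp(-u^2/(2v+2u/3))$.

Here we may take $v=F/m\ge N^{1/3}$. Let $\mathcal G$ be the event that all these sums have absolute value below $F/(8m)$. It fails with probability at most $2m(2b+3)\exp(-N^{1/3}/134)\le1/T$.

Assume now that $\mathcal G$ holds, $R(T)<\rho$, and $\mathcal O$ fails.

*No designated context meets a ripe run.* Suppose $c\ne c^*$ is certified in frame $i$. By the bound on the second sum, $c$ has a mature run at some round of frame $i$. That run is live throughout frame $i-1$. A run of $c^*$ that is mature in frame $i+1$ would also be live throughout frame $i-1$, which would give $\mathcal O$.

*Many contexts are designated.* Fewer than $\rho/\epsilon_0=N/32$ type-0 rounds have $\sigma_t\ne\xi_t$. So more than $3m/4$ frames have fewer than $F/8$ such rounds.

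Take one of these frames. By the bound on the first sum, it has at most $2F/m\le F/8$ fingerprints. For every special $c$, the sum of $\sigma_t\xi_t^c$ over its type-0 rounds is therefore at least $F/2$.

Since $\mathcal O$ fails, at most one run is mature in this frame. Hence, for some special $c$, the third sum covers all the frame's type-0 rounds. For that $c$,

$$\sum_t\phi_t\sigma_t\xi^c_t\ge\frac F{2m}-\frac F{8m}\ge\frac F{4m},$$

so $c$ is certified.

At least $m/2$ of the first $m-1$ frames thus certify some configuration. Each of them causes the next frame to be designated in at least one of the two frame worlds. One of these worlds therefore has at least $mF/4=W_1/4$ designated contexts, and it is overlooked. ∎

### Proof of Theorem 2(b)

Let $M=\min\{\delta^{-1/(b-1)},T^{1/(2b-1)}\}$. If $M<192$, the claim follows from part (a) after decreasing $\kappa$.

Otherwise take $m=\lfloor M/12\rfloor$. This satisfies the conditions of the construction, and $\rho=\Omega(\sqrt{TM/b})$. Suppose for a contradiction that an algorithm has $\Pr(R(T)\ge\rho)\le\delta$ on every instance.

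In the base world, consider the event $R(T)\ge\rho$, the failure of $\mathcal G$, and the overlooking of each planted world. The number of these events is

$$4+(b+1)\sum_{j=2}^bm^{j-1}\le2(b+1)m^{b-1}.$$

By (4) and Lemmas 3 and 4, each has probability at most $\delta+3/T$. We have $m^{b-1}\delta\le12^{-(b-1)}$ and $m^{b-1}\le\sqrt T$, so their union has probability at most

$$\frac{2(b+1)}{12^{b-1}}+\frac{6(b+1)}{\sqrt T}<1.$$

Fix an execution that avoids all of them. We show by induction on $j=2,\dots,b$ that some full type-$j$ window has $j$ distinct runs live from its first context to its last.

For $j=2$, Lemma 4 gives $\mathcal O$, and every frame contains a full type-2 window.

Suppose that window $I$ of type $j$ has $j$ such runs. There are $b+1>j$ special configurations, so we can choose a special $c$ different from the configurations of these runs. There are at most $N$ contexts of type $j$, so the index of $I$ is at most $m^{j-1}$. The window world for $c$ and $I$ is not overlooked. Hence some run of $c$ is live and ripe at a context of $I$.

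If $j<b$, this run has already received $n_j$ risky examples from $I$. Each was followed by $m^{j-1}$ contexts of type $j+1$ before the next context of type $j$. The run was therefore live, within the time span of $I$, for at least

$$n_jm^{j-1}\ge2W_{j+1}$$

consecutive contexts of type $j+1$. These contain a full window of type $j+1$, throughout which $j+1$ runs are live. This completes the induction.

At $j=b$, the same choice of $c$ gives a round with $b+1$ live runs, contradicting the budget. ∎

### Proof of Theorem 2(c)

Use the construction with its parameter $b$ set to $2$ and $m=\lfloor(T/3)^{1/3}\rfloor$, so that $\rho=\Omega(T^{2/3})$. Only the base world and the two frame worlds are needed, so two special configurations suffice.

With one live model, $\mathcal O$ never occurs. If the algorithm had $\Pr(R(T)\ge\rho)\le\delta$ on every instance, then (4) and Lemmas 3 and 4 would give

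$$1\le(\delta+2/T)+1/T+2(\delta+3/T).$$

This is false for $\delta\le1/4$ and large $T$. ∎

### Proof of Corollary 1

If $b\ge2$ and $b=\Omega(\log(1/\delta)/\log\log T)$, then $(K/\delta)^{1/(2b-2)}$ is polylogarithmic in $T$. Theorem 1 gives sufficiency.

For necessity, Theorem 2(c) excludes $b=1$. If $b\ge K$, the condition holds because $K\ge\log_2T$. If $2\le b<K$, then Theorem 2(b) and $\delta\ge1/T$ give the lower bound $\kappa\sqrt{T/K}\,\delta^{-1/(4b-2)}$. This is at most $\sqrt T\operatorname{polylog}T$ only if $b=\Omega(\log(1/\delta)/\log\log T)$.

The statement about full feedback is Proposition 2. ∎
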